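\documentclass[journal]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{A Pointwise Privacy Analysis of Offset-Symmetric Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The offset-symmetric Gaussian tail (OSGT) mechanism of Sadeghi and Korki is an alternative to the Gaussian mechanism for differential privacy (DP). Its guarantees rest on two theorems: an exact formula for $\delta(\eps)$ in one dimension, and a bound on the R\'enyi divergence in $k$ dimensions. The known derivations of the formula study the privacy loss function of the mechanism and locate a worst-case event. In this paper, we prove both theorems by pointwise comparison with Gaussian curves. One inequality bounds $\delta(\eps)$, for all events and all neighboring datasets at once, in terms of three such curves. One of the three is always redundant, and the two cases of the formula correspond to which one it is. A second inequality gives the R\'enyi bound and lowers its constant from $(1-Q(m/\sigma))/Q(m/\sigma)$ to $1/(2Q(m/\sigma))$, which is best possible. The proofs are self-contained and use only two elementary Gaussian identities.
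\end{abstract}

\begin{IEEEkeywords}
Differential privacy, offset-symmetric Gaussian tails, privacy profile, R\'enyi divergence.
\end{IEEEkeywords}

\section{Introduction}

Differential privacy (DP) \cite{dmns,dkmmn} limits how much the published answer to a query can depend on any one person's record. It is usually enforced by adding noise to the answer, and the shape of the noise determines how much accuracy a given level of privacy costs. Gaussian noise is a common choice. It rarely produces large errors, and its privacy parameters follow from short calculations \cite{balle,bun}.

Sadeghi and Korki \cite{osgt} showed that the distribution defined below can give stronger guarantees than a Gaussian of the same variance. Their analysis is much longer than the Gaussian one. The density has a corner, so the ratio of two shifted copies has three pieces, and the location of these pieces depends on the datasets being compared. This leads to the following question:

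\emph{Can the privacy guarantees of this distribution be read off from those of the Gaussian, with no loss and without analyzing its own privacy loss function?}

We show that they can. Throughout, $g$ is the probability density function (pdf) of $\N(0,\sigma^2)$, and $Q(z)$ is the probability that a standard normal variable exceeds $z$.

\begin{definition}[OSGT Distribution \cite{osgt}]\label{def:osgt}
For $m,\sigma>0$, the offset-symmetric Gaussian tail (OSGT) distribution has pdf
\begin{equation}\label{eq:f}
f(y)=c\,g(|y|+m),\qquad c\doteq\frac{1}{2Q(m/\sigma)}.
\end{equation}
\end{definition}

Thus $f$ is even, continuous, and decreasing in $|y|$.

\subsection{Related Work}

The results we reprove are Theorems 1 and 2 of \cite{osgt}; all references to that paper are to its arXiv version. The proof of the first, in \cite[App.~C]{osgt}, adapts the analysis of the Gaussian mechanism by Balle and Wang \cite{balle}. It determines the worst-case event region by region and integrates over it. It then shows that each of the two resulting expressions increases with the distance between the query values, and that they agree where they meet. The proof of the second, in \cite[App.~D]{osgt}, applies the triangle inequality for the $1$-norm and evaluates a $k$-dimensional integral by orthants.

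The shortest earlier route to the first theorem that we know is through log-concavity. A log-concave location family has a monotone likelihood ratio, so its worst-case events are half-lines. Dong, Roth and Su \cite{dong} used this to compute trade-off functions. Vinterbo \cite[Lemma~1]{vinterbo} obtained a necessary and sufficient condition for $(\eps,\delta)$-DP, in terms of the cumulative distribution function (cdf) of the noise and an implicitly defined threshold. The threshold method is also used for generalized Gaussian noise in \cite{zhang}. To reach the OSGT formula this way, one must prove the criterion, solve a piecewise equation for the threshold, and substitute the solution into a piecewise cdf. Our argument covers fewer distributions, but needs none of these steps.

Several of our ingredients have precedents. Fig.~1 of \cite{osgt} draws the OSGT pdf as the lower of two Gaussian curves. Appendix~C there rewrites the two cases of the formula, once derived, as Gaussian probabilities for the shifts $\Delta$ and $2m+\Delta$. Our proof goes directly from the picture to those two shifts. The Gaussian identities we use are from \cite{balle,bun}, and expressing $\delta$ as the integral of a positive part is standard \cite{bbg}. Muthukrishnan and Kalyani \cite{huber} studied a different hybrid of Laplace and Gaussian noise. As we recall their analysis, it bounds the privacy loss by an affine function, which is also in effect one step of our R\'enyi bound.

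\subsection{Main Contributions}

This paper makes two contributions.
\begin{itemize}
\item We prove the exact $\delta(\eps)$ formula of \cite[Thm.~1]{osgt}, for all parameters and including its optimality (Theorem~\ref{thm:delta}). The proof consists of one pointwise inequality and the removal of a redundant Gaussian curve. It uses no log-concavity, no derivatives, and neither the privacy loss function nor the cdf of the OSGT distribution.

\item We prove the $k$-dimensional bound of \cite[Thm.~2]{osgt} by replacing $f$ with a single Gaussian curve inside the R\'enyi integral (Theorem~\ref{thm:zcdp}). This gives a strictly smaller constant, which we show is optimal.
\end{itemize}

Section~\ref{sec:prelim} collects the definitions and the two Gaussian identities. Section~\ref{sec:properties} records elementary properties of $f$. Section~\ref{sec:privacy} states and discusses the theorems, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

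\section{Preliminaries}\label{sec:prelim}

We write $x\sim x'$ when the datasets $x,x'\in\X^n$ differ in one record. Integrals without limits are over the whole space, and $(u)_+\doteq\max\{u,0\}$, so that $(u-v)_+=u-\min\{u,v\}$.

\begin{definition}[Approximate DP \cite{dkmmn}]
Let $\eps\ge0$. A mechanism $M$ is $(\eps,\delta)$-DP if
\begin{equation}\label{eq:dp}
\Prob[M(x)\in E]-e^\eps\,\Prob[M(x')\in E]\le\delta
\end{equation}
for every pair $x\sim x'$ and every measurable set $E$.
\end{definition}

\begin{definition}[Zero-Concentrated DP \cite{bun}]\label{def:zcdp}
For $\alpha>1$, the R\'enyi divergence between distributions with positive pdfs $p$ and $p'$ is
\[
D_\alpha(p\|p')=\frac{1}{\alpha-1}\log\int p(y)\left(\frac{p(y)}{p'(y)}\right)^{\alpha-1}dy.
\]
A mechanism $M$ is $(\zeta,\rho)$-zCDP if $D_\alpha(M(x)\|M(x'))\le\zeta+\alpha\rho$ for every $x\sim x'$ and every $\alpha>1$.
\end{definition}

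\begin{definition}[Sensitivity]
The sensitivity of a query $q:\X^n\to\R^k$ is $\Delta_2\doteq\sup_{x\sim x'}\norm{q(x)-q(x')}_2$. We assume that it is positive and finite, and write it as $\Delta$ when $k=1$.
\end{definition}

The next two identities underlie the analysis of the Gaussian mechanism. We include their derivations.

\textbf{The overlap of two Gaussians \cite{balle}:} For $\mu\in\R$ and $s>0$,
\begin{multline}\label{eq:W}
\int\min\{g(y-\mu),\,e^\eps g(y-\mu-s\sigma)\}\,dy\\
=Q\left(\frac s2-\frac\eps s\right)+e^\eps Q\left(\frac s2+\frac\eps s\right)\doteq W(s).
\end{multline}
Indeed, at $y=\mu+\sigma z$ the ratio of the second curve to the first is $\exp(\eps+sz-s^2/2)$. The minimum is therefore the first curve to the right of $z=s/2-\eps/s$ and the second curve to the left. These two tails give the two terms.

\textbf{The product of two Gaussians \cite{bun}:} For $d\in\R$,
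\begin{equation}\label{eq:product}
g(y)^\alpha g(y-d)^{1-\alpha}
=e^{\frac{\alpha(\alpha-1)d^2}{2\sigma^2}}\,g\bigl(y+(\alpha-1)d\bigr),
\end{equation}
because $\alpha y^2+(1-\alpha)(y-d)^2=(y+(\alpha-1)d)^2-\alpha(\alpha-1)d^2$.

\section{Properties of the OSGT Distribution}\label{sec:properties}

\subsection{Representation as a Minimum}

Continue each half of $f$ to the whole line by setting
\[
A(y)\doteq c\,g(y-m),\qquad B(y)\doteq c\,g(y+m).
\]
Each of these Gaussian curves has area $c$.

\begin{proposition}\label{prop:min}
We have $f=A\le B$ on $(-\infty,0]$ and $f=B\le A$ on $[0,\infty)$. In particular, $f=\min\{A,B\}$. Moreover, $f/A$ is non-increasing.
\end{proposition}
\begin{IEEEproof}
The equalities restate \eqref{eq:f}. The inequalities hold because $B(y)/A(y)=e^{-2my/\sigma^2}$. Hence $f(y)/A(y)=\min\{1,e^{-2my/\sigma^2}\}$, which is non-increasing.
\end{IEEEproof}

\subsection{Variance}

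The variance is needed only for the comparison with the Gaussian mechanism, and not for either theorem. It was computed in \cite[Prop.~1]{osgt} using parabolic cylinder functions. Integration by parts is enough.

\begin{proposition}\label{prop:var}
If $Y$ has pdf $f$, its variance is
\[
V=\sigma^2-m\,\E|Y|=\sigma^2+m^2-2m\sigma^2f(0).
\]
In particular, $V<\sigma^2$.
\end{proposition}
\begin{IEEEproof}
For $y>0$ we have $-\sigma^2f'(y)=(y+m)f(y)$. Multiplying by $2y$ and integrating by parts over $(0,\infty)$ gives $\sigma^2=V+m\,\E|Y|$. Multiplying by $2$ instead and integrating gives $2\sigma^2f(0)=\E|Y|+m$.
\end{IEEEproof}

\section{The OSGT Mechanism and Its Privacy Performance}\label{sec:privacy}

\begin{definition}[OSGT Mechanism \cite{osgt}]
Given a query $q:\X^n\to\R^k$, the OSGT mechanism returns $M(x)=q(x)+Y$, where the $k$ coordinates of $Y$ are independent with pdf $f$.
\end{definition}

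Fix $x\sim x'$ and let $d_i=|q(x')_i-q(x)_i|$. Since $f$ is even, subtracting $q(x)$ and reflecting coordinates where necessary maps the laws of $M(x)$ and $M(x')$ to those of $Y$ and $Y+d$. This change of variables preserves both the condition \eqref{eq:dp} and $D_\alpha$. We may therefore always compare $Y$ with $Y+d$, where $d_i\ge0$ and $\norm{d}_2\le\Delta_2$.

\subsection{Approximate Differential Privacy Performance}

\begin{theorem}[Sadeghi and Korki]\label{thm:delta}
Let $k=1$ and $\eps\ge0$, and put
\[
a\doteq\frac\sigma\Delta,\qquad b\doteq\frac{\sigma}{2m+\Delta},\qquad
\eps_0\doteq\frac{\Delta}{\sigma^2}\left(\frac\Delta2+m\right).
\]
The OSGT mechanism is $(\eps,\delta)$-DP if and only if $\delta\ge\delta^{\mathcal T}(\eps)$. Here, for $\eps\le\eps_0$,
\begin{equation}\label{eq:small}
\delta^{\mathcal T}(\eps)=1-\frac{Q\left(\frac1{2b}-b\eps\right)+e^\eps Q\left(\frac1{2b}+b\eps\right)}{2Q(m/\sigma)},
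\end{equation}
and for $\eps>\eps_0$,
\begin{equation}\label{eq:large}
\delta^{\mathcal T}(\eps)=\frac{Q\left(a\eps-\frac1{2a}\right)-e^\eps Q\left(a\eps+\frac1{2a}\right)}{2Q(m/\sigma)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:delta}.
\end{IEEEproof}

The idea is to draw a third Gaussian curve $C(y)=e^\eps A(y-\Delta)$ next to $A$ and $B$. The best $\delta$ is the area lying below both $A$ and $B$ and above $C$. The curves $A$ and $B$ cross at $y=0$, and $\eps_0$ is the value of $\eps$ for which $C$ passes through their crossing point. If $C$ passes below that point, $A$ is redundant in $\min\{A,B,C\}$. If it passes above, $B$ plays no part in bounding the area. Either way, only the overlap \eqref{eq:W} of two Gaussians is left to compute. In that notation, using $1-Q(z)=Q(-z)$, the theorem reads
\begin{equation}\label{eq:short}
\delta^{\mathcal T}(\eps)=
\begin{cases}
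1-c\,W(1/b),&\eps\le\eps_0,\\
c-c\,W(1/a),&\eps>\eps_0.
\end{cases}
\end{equation}
The numbers $1/a$ and $1/b$ are the distances, in units of $\sigma$, from the center of $C$ to the centers of $A$ and $B$.

\subsection{Zero-Concentrated Differential Privacy Performance}

\begin{theorem}\label{thm:zcdp}
Let $\rho\doteq\Delta_2^2/(2\sigma^2)$. For every $k\ge1$, $\alpha>1$ and $x\sim x'$, the OSGT mechanism satisfies
\begin{align}
D_\alpha(M(x)\|M(x'))&\le\alpha\rho+\frac{k}{\alpha-1}\log c\label{eq:new}\\
&<\alpha\rho+\frac{k}{\alpha-1}\log\frac{1-Q(m/\sigma)}{Q(m/\sigma)}.\label{eq:old}
\end{align}
For any given $k$, $m$ and $\sigma$, no constant smaller than $c$ makes \eqref{eq:new} valid for all queries and all $\alpha$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:zcdp}.
\end{IEEEproof}

The bound \eqref{eq:old} is \cite[Thm.~2]{osgt}. The reason for \eqref{eq:new} is that replacing $f$ by $A$ can only increase both the density and the likelihood ratio in the R\'enyi integral. What results is the Gaussian integral multiplied by $c$, the area under $A$.

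By \eqref{eq:product}, Gaussian noise with the same variance $V$ has worst-case divergence $\alpha\Delta_2^2/(2V)$. The worst-case divergence of the OSGT mechanism is therefore smaller whenever
\[
\alpha(\alpha-1)\,\Delta_2^2\left(\frac1V-\frac1{\sigma^2}\right)>2k\log c.
\]
By Proposition~\ref{prop:var}, this holds for all large $\alpha$, which recovers the comparison made in \cite{osgt}. For the parameters $m=3$ and $\sigma^2=40$ used there, the logarithm is about $0.45$ in \eqref{eq:new} and $0.76$ in \eqref{eq:old}.

\begin{remark}
As in \cite{osgt}, the additive term in Theorem~\ref{thm:zcdp} depends on $\alpha$, whereas Definition~\ref{def:zcdp} asks for a constant. One may take $\zeta=2\sqrt{\rho k\log c}$. To see this, let $\alpha_0=1+\sqrt{(k\log c)/\rho}$. For $\alpha\ge\alpha_0$, the additive term in \eqref{eq:new} is at most $\zeta/2$. For $\alpha<\alpha_0$, Jensen's inequality gives $D_\alpha\le D_{\alpha_0}$, and \eqref{eq:new} gives $D_{\alpha_0}\le\rho+\zeta\le\alpha\rho+\zeta$.
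\end{remark}

\section{Conclusions}\label{sec:conclusion}

Both privacy theorems for the OSGT mechanism follow from writing its pdf as the minimum of two Gaussian curves and comparing integrands before integrating. This accounts for the two cases and the two parameters in the formula for $\delta(\eps)$, and it yields the optimal constant in the R\'enyi bound. The exact value of $\delta(\eps)$ for $k>1$, which was left open in \cite{osgt}, is not determined by our argument.

\appendices

\section{Proof of Theorem \ref{thm:delta}}\label{app:delta}

Put $C(y)\doteq e^\eps A(y-\Delta)$ and $\delta^*\doteq\int(f-C)_+$.

\emph{1) The value $\delta^*$ is achieved.} Let $0\le d\le\Delta$, and recall that $f$ decreases in $|y|$. If $y\ge d$, then $e^\eps f(y-d)\ge f(y)$. If $y<d$, then $e^\eps f(y-d)\ge e^\eps f(y-\Delta)=C(y)$. Thus, for every $y$,
\[
f(y)-e^\eps f(y-d)\le\bigl(f(y)-C(y)\bigr)_+.
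\]
Integrating over any event $E$ gives \eqref{eq:dp} with $\delta=\delta^*$.

\emph{2) It equals $\delta^{\mathcal T}(\eps)$.} We use Proposition~\ref{prop:min} together with
\[
C(y)/A(y)=\exp\left(\eps-\eps_0+\Delta y/\sigma^2\right).
\]
If $\eps\le\eps_0$, then $A\ge C$ for $y\le0$, while $A\ge B$ for $y\ge0$. Hence $\min\{f,C\}=\min\{A,B,C\}=\min\{B,C\}$. The curves $B$ and $C$ are centered at $-m$ and $m+\Delta$, so \eqref{eq:W} gives
\[
\delta^*=1-\int\min\{B,C\}=1-c\,W(1/b).
\]
If $\eps>\eps_0$, then $f\le A\le C$ for $y\ge0$, while $f=A$ for $y\le0$. Hence $(f-C)_+=(A-C)_+$. The curves $A$ and $C$ are centered at $m$ and $m+\Delta$, so \eqref{eq:W} gives
\[
\delta^*=c-\int\min\{A,C\}=c-c\,W(1/a).
\]
This is \eqref{eq:short}, that is, \eqref{eq:small} and \eqref{eq:large}.

\emph{3) No smaller value is achieved.} For $y\ge\Delta$ we have $C(y)\ge f(y-\Delta)\ge f(y)$. So the set $E=\{f>C\}$ lies in $(-\infty,\Delta)$, where $C(y)=e^\eps f(y-\Delta)$. It follows that
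\[
\Prob[Y\in E]-e^\eps\,\Prob[Y+d\in E]
\]
equals $\delta^*$ at $d=\Delta$. This expression is continuous in $d$ because $Y$ has a density, and there are neighboring datasets with $d$ arbitrarily close to $\Delta$. Hence \eqref{eq:dp} forces $\delta\ge\delta^*$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:zcdp}}\label{app:zcdp}

Let $t\ge0$. By Proposition~\ref{prop:min}, $f\le A$ and $f/A$ is non-increasing, so $f(y)/f(y-t)\le A(y)/A(y-t)$. Therefore
\begin{align}
J(t)&\doteq\int f(y)\left(\frac{f(y)}{f(y-t)}\right)^{\alpha-1}dy\nonumber\\
&\le\int A(y)\left(\frac{A(y)}{A(y-t)}\right)^{\alpha-1}dy
=c\,e^{\frac{\alpha(\alpha-1)t^2}{2\sigma^2}},\label{eq:J}
\end{align}
where the last step is \eqref{eq:product}. By independence of the coordinates,
\[
D_\alpha(Y\|Y+d)=\sum_{i=1}^k\frac{\log J(d_i)}{\alpha-1}
\le\frac{\alpha\norm{d}_2^2}{2\sigma^2}+\frac{k\log c}{\alpha-1}.
\]
This proves \eqref{eq:new}, and \eqref{eq:old} follows from $1-Q(m/\sigma)>1/2$.

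For optimality, note that the two integrands in \eqref{eq:J} coincide for $y\le0$. Keeping only this part, which corresponds to the integral $I_1$ of \cite[App.~E]{osgt}, and using \eqref{eq:product} again gives
\[
J(t)\ge c\,e^{\frac{\alpha(\alpha-1)t^2}{2\sigma^2}}\,
Q\left(\frac{m-(\alpha-1)t}{\sigma}\right).
\]
For $t>0$, the last factor tends to $1$ as $\alpha\to\infty$. Now take $k$ copies of a counting query and a neighboring pair on which the count changes, so that $d=(1,\dots,1)$ and $\norm{d}_2=\Delta_2$. Then $(\alpha-1)(D_\alpha-\alpha\rho)\to k\log c$, so $c$ cannot be lowered. \hfill\IEEEQED

\end{document}
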